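\documentclass[a4paper,10pt,twocolumn]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.5cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{xspace}
\usepackage[ruled,linesnumbered]{algorithm2e}

\renewenvironment{abstract}{\bf\small {\em\ Abstract---}}{}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}

\newcommand{\ExactSparse}{$m$-\textsc{Exact-Sparse}\xspace}
\newcommand{\argmax}{\operatorname{arg\,max}}
\newcommand{\argmin}{\operatorname{arg\,min}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ps}[1]{\langle #1\rangle}

\title{A Short Convergence Proof for Frank-Wolfe\\ on the \ExactSparse Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cherfaoui, Emiya, Ralaivola and Anthoine that the Frank-Wolfe algorithm converges exponentially on an $m$-sparse signal in a quasi-incoherent dictionary. The rate printed in their 2018 paper lacks a factor $1/m$, which appears in their 2019 version. We show that the statement is false without this factor. We prove the corrected statement under the same hypotheses, from the first iteration and with a constant four times better.
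\end{abstract}

\section{Introduction}
A signal is $m$-sparse in a dictionary when it is a linear combination of $m$ atoms, and the \ExactSparse problem asks for this combination. For quasi-incoherent dictionaries, Tropp~\cite{T04} showed that Orthogonal Matching Pursuit finds it in $m$ steps. Gribonval and Vandergheynst~\cite{GV06} showed that Matching Pursuit (MP) selects only correct atoms and converges exponentially.

Cherfaoui, Emiya, Ralaivola and Anthoine~\cite{CERA18} carried these two properties over to the Frank-Wolfe algorithm~\cite{FW56}. Their main result, Theorem~2 of~\cite{CERA18}, states that the squared residual eventually contracts at each step by an explicit factor $1-\theta_0$, recalled in~\eqref{eq:theta0} below. Its proof is only sketched. The complete proof in~\cite{CERA19} gives the factor $1-\theta_0/m$ instead. That proof uses Tropp's exact recovery condition, a singular value estimate, the general convergence theorem for Frank-Wolfe, a lemma showing that the line search is not truncated, and a feasible perturbation of the iterate once it is near the solution.

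Another route goes through the work of Epelman and Freund~\cite{EF00} on von Neumann's algorithm (see also~\cite{PRS15}) and of Beck and Teboulle~\cite{BT04}. They obtain exponential convergence from the start when the target is an interior point. To reach the present theorem this way, one must also prove support recovery, restrict to the span of the support, and estimate the radius of a ball around the target.

In this paper, we reduce the whole proof to two observations. First, the largest coefficient of the error gives both the recovery property and the lower bound on correlations that the rate requires. Second, writing the step as $t/(1+t)$ compares the line search with an MP-like step that has no upper limit, so the optimal step never has to be computed or located. No pseudo-inverse, singular value, interior ball or limiting argument is needed, and no outside result is invoked.

Several ingredients have earlier sources. Looking at the largest coefficient is a standard way to prove recovery for greedy pursuits~\cite{DET06,FR13}. The correlation bound in Theorem~\ref{th:recovery} is Lemma~2 of~\cite{GV06}, which we rederive in one line. Measuring the selected vertex from the target, and not from the current iterate, is the idea behind~\cite{EF00,BT04}.

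We prove the rate $1-4\theta_0/m$ at every iteration. This contains the theorem of~\cite{CERA19} for all $m$, and the statement printed in~\cite{CERA18} for $m\le4$. The printed statement cannot be proved for all $m$: Proposition~\ref{prop:lower} yields a counterexample and shows that the order $1/m$ is optimal.

\section{The problem and the algorithm}
\subsection{The \ExactSparse problem}
Let $\Phi=[\varphi_1,\dots,\varphi_n]\in\mathbb{R}^{d\times n}$ have columns of unit Euclidean norm. We write $x(i)$ for the coordinates of a vector $x$ and $e_i$ for the canonical basis vectors. Throughout, $y=\Phi x^*$, and the support $\Lambda=\{i: x^*(i)\ne0\}$ has $m\ge1$ elements. To recover $x^*$ from $y$, one fixes $\beta>0$ and considers the convex problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^n}\tfrac12\norm{y-\Phi x}_2^2\quad\text{s.t. }\norm{x}_1\le\beta .
\end{equation}

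\subsection{The Frank-Wolfe algorithm}
Algorithm~\ref{alg:FW} is the Frank-Wolfe method for~\eqref{eq:problem}, as studied in~\cite{CERA18}. Each iteration moves toward a vertex $s_k$ of the $l_1$ ball with an exact line search. Ties are broken arbitrarily. We denote the residual and its largest correlation with an atom by
$$r_k=y-\Phi x_k,\qquad M_k=\max_i|\ps{\varphi_i,r_k}| ,$$
so that $\ps{\Phi s_k,r_k}=\beta M_k$. If the residual vanishes, the algorithm stops, and we extend $(x_k)$ by steps of size zero.

\begin{algorithm}[t]
\KwData{$y$, $\Phi$, $\beta$.}
$x_0=0$, $k=0$\\
\While{$r_k=y-\Phi x_k\neq0$}{
$i_k\in\argmax_i|\ps{\varphi_i,r_k}|$\\
$s_k=\beta\,\sign(\ps{\varphi_{i_k},r_k})\,e_{i_k}$\\
$\gamma_k\in\argmin_{\gamma\in[0,1]}\norm{y-\Phi((1-\gamma)x_k+\gamma s_k)}_2$\\
$x_{k+1}=(1-\gamma_k)x_k+\gamma_ks_k$\\
$k=k+1$
}
\caption{Frank-Wolfe algorithm}
\label{alg:FW}
\end{algorithm}

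\section{Recovery and rate of convergence}
The coherence and the Babel function of $\Phi$ are
$$\mu=\max_{i\ne j}|\ps{\varphi_i,\varphi_j}|,\quad
\mu_1(p)=\max_{|I|=p,\ i\notin I}\ \sum_{j\in I}|\ps{\varphi_i,\varphi_j}|,$$
where empty sums and maxima are zero. Put
$$\alpha=1-\mu_1(m-1).$$
Quasi-incoherence means $m<\frac12(\mu^{-1}+1)$, that is, $(2m-1)\mu<1$. Since $\mu_1(p)\le p\mu$, it implies
\begin{equation}\label{eq:babel}
\alpha>\mu_1(m)\ge0,
\end{equation}
and we use it only in this form.

Theorem~\ref{th:recovery} says that the selected atom is correct and well correlated with the residual. Theorem~\ref{th:rate} turns this correlation into a rate.

\begin{Theorem}\label{th:recovery}
Assume $m<\frac12(\mu^{-1}+1)$. Whenever $r_k\ne0$,
$$i_k\in\Lambda\qquad\text{and}\qquad M_k^2\ge\frac{\alpha}{m}\norm{r_k}_2^2 .$$
\end{Theorem}

\begin{proof}
Suppose that $x_k$ is supported in $\Lambda$, as $x_0=0$ is. With $h=x^*-x_k\neq0$, we have $r_k=\sum_{l\in\Lambda}h(l)\varphi_l$. Choose $j\in\Lambda$ with $|h(j)|=\norm{h}_\infty$. The triangle inequality, with the term $l=j$ set apart, gives
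\begin{equation}\label{eq:key}
M_k\ge|\ps{\varphi_j,r_k}|\ge\alpha\norm{h}_\infty .
\end{equation}
For $i\notin\Lambda$, it gives $|\ps{\varphi_i,r_k}|\le\mu_1(m)\norm{h}_\infty$, which is strictly smaller by~\eqref{eq:babel}. So $i_k\in\Lambda$ and $x_{k+1}$ is supported in $\Lambda$, which completes the induction. By~\eqref{eq:key} again,
\[
\norm{r_k}_2^2=\sum_{l\in\Lambda}h(l)\ps{\varphi_l,r_k}\le m\norm{h}_\infty M_k\le\frac{m}{\alpha}M_k^2 .\qedhere
\]
\end{proof}

\begin{Theorem}\label{th:rate}
Assume $m<\frac12(\mu^{-1}+1)$ and $\norm{x^*}_1<\beta$, and let $\epsilon=\frac12(\beta-\norm{x^*}_1)$. For every $k\ge0$,
$$\norm{r_{k+1}}_2^2\le\left(1-\frac{\epsilon^2(1-\mu_1(m-1))}{m\beta^2}\right)\norm{r_k}_2^2 .$$
\end{Theorem}

\begin{proof}
We may assume $r_k\ne0$. The vector $v=\Phi x^*-\Phi s_k$ satisfies $\norm{v}_2\le\norm{x^*}_1+\beta\le2\beta$ and
$$\ps{v,r_k}\le\norm{x^*}_1M_k-\beta M_k=-2\epsilon M_k .$$
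For any $t\ge0$, the step $\gamma=t/(1+t)$ lies in $[0,1]$ and gives the residual $(1-\gamma)r_k+\gamma v=(r_k+tv)/(1+t)$. The line search does at least as well, so
$$\norm{r_{k+1}}_2^2\le\norm{r_k+tv}_2^2\le\norm{r_k}_2^2-4t\epsilon M_k+4t^2\beta^2 .$$
Taking $t=\epsilon M_k/(2\beta^2)$ yields
\begin{equation}\label{eq:descent}
\norm{r_{k+1}}_2^2\le\norm{r_k}_2^2-\frac{\epsilon^2}{\beta^2}M_k^2 ,
\end{equation}
and Theorem~\ref{th:recovery} concludes.
\end{proof}

The proof of the main result is now complete. For comparison, put
\begin{equation}\label{eq:theta0}
\theta_0=\frac{\epsilon^2(1-\mu_1(m-1))}{4\beta^2}.
\end{equation}
Under the same hypotheses, and beyond an unspecified iteration $K$, the factor stated in~\cite{CERA18} is $1-\theta_0$ and the factor proved in~\cite{CERA19} is $1-\theta_0/m$. Theorem~\ref{th:rate} gives $1-4\theta_0/m$ with $K=0$. In particular, the separate results of those papers on convergence from the first iteration need no extra condition on $\beta$ in this setting.

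The coefficients also converge exponentially, because~\eqref{eq:key} gives $\norm{x^*-x_k}_\infty\le\norm{r_k}_2/\alpha$. Moreover, using $\norm{v}_2\le\beta+\norm{y}_2$ in the same proof improves the factor to
$$1-\frac{\alpha}{m}\left(\frac{\beta-\norm{x^*}_1}{\beta+\norm{y}_2}\right)^2,$$
which tends to the MP rate $1-\alpha/m$ of~\cite{GV06} as $\beta\to\infty$.

It remains to explain why the factor $1/m$ must be there. The sketch in~\cite{CERA18} uses that the Euclidean ball of center $x^*$ and radius $2\epsilon$ lies in the $l_1$ ball of radius $\beta$. Even among vectors supported in $\Lambda$, this holds only up to radius $2\epsilon/\sqrt m$. The next result shows that no other argument can avoid the loss, however large $K$ is. It adapts the usual sparsity lower bound for the first iterations of Frank-Wolfe~\cite{J13} by applying it to every block of $m/2$ iterations.

\begin{Proposition}\label{prop:lower}
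Assume that $m=2p$ is even, that $m<\frac12(\mu^{-1}+1)$, and that the atoms indexed by $\Lambda$ are orthonormal. Let $x^*(l)=1$ for $l\in\Lambda$, and let $\beta=2m$. Then
$$\norm{r_{qp}}_2^2\ge m\,25^{-q}\qquad\text{for all integers }q\ge0 .$$
Consequently, if $\norm{r_{k+1}}_2^2\le(1-\theta)\norm{r_k}_2^2$ for all large $k$, then $\theta\le(4\ln5)/m<7/m$.
\end{Proposition}

\begin{proof}
By Theorem~\ref{th:recovery}, we may work in $\mathbb{R}^\Lambda$. There, $\norm{y-\Phi x}_2^2=\sum_{l\in\Lambda}(1-x(l))^2$ and $\ps{\varphi_l,r_k}=1-x_k(l)$.

We first check by induction that $x_k\in[0,1]^\Lambda$. This holds for $x_0$. If it holds for $x_k$ and $r_k\neq0$, then $s_k=\beta e_{i_k}$. So $x_{k+1}$ is nonnegative, and $x_{k+1}(l)=(1-\gamma_k)x_k(l)\le1$ for $l\ne i_k$. Suppose $x_{k+1}(i_k)>1$. Then $\gamma_k>0$, and a slightly smaller step would bring this coordinate closer to $1$ without moving any other away from $1$. This contradicts the choice of $\gamma_k$.

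Let $S_k=\sum_{l\in\Lambda}(1-x_k(l))$, a sum of nonnegative terms. Composing $p$ updates gives
$$x_{k+p}=(1-g)x_k+gz,$$
where $g\in[0,1]$ and $z$ is a convex combination of at most $p$ vertices $\beta e_l$. On at least $p$ coordinates of $\Lambda$, $z$ vanishes and so $x_{k+p}(l)\le1-g$. Hence $S_{k+p}\ge pg$. Since the coordinates of $z$ sum to $\beta=4p$, we get
$$S_k\le S_{k+p}+4pg\le5S_{k+p}.$$
As $S_0=m$, it follows that $S_{qp}\ge m5^{-q}$. The Cauchy-Schwarz inequality $\norm{r_k}_2^2\ge S_k^2/m$ proves the first claim.

An eventual contraction by $1-\theta$ gives $\norm{r_k}_2^2=O(e^{-\theta k})$. Taking $k=qp$ and $q\to\infty$ forces $\theta p\le\ln25$, which is the second claim.
\end{proof}

For an explicit counterexample, take $m=512$, $d=n=513$, $\eta=1/1024$, and
$$\varphi_i=e_i\ \ (i\le512),\qquad\varphi_{513}=\eta e_1+\sqrt{1-\eta^2}\,e_{513}.$$
Let $\Lambda=\{1,\dots,512\}$, with $x^*$ and $\beta$ as in Proposition~\ref{prop:lower}. Then $\mu=\mu_1(m-1)=\eta$, so $m<\frac12(\mu^{-1}+1)=512.5$, and $\norm{x^*}_1=\beta/2$. All the hypotheses of Theorem~2 of~\cite{CERA18} hold, but
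$$\theta_0=\frac{1-\eta}{64}>\frac{7}{512}=\frac7m .$$
The inequality printed there therefore fails for infinitely many $k$. On the family of Proposition~\ref{prop:lower}, Theorem~\ref{th:rate} gives $\theta=\alpha/(16m)\geq1/(32m)$, while no $\theta\ge7/m$ is possible. Its dependence on $m$ is thus optimal.

\begin{thebibliography}{11}
\small

\bibitem{BT04}
A.~Beck and M.~Teboulle.
\newblock A conditional gradient method with linear rate of convergence for solving convex linear systems.
\newblock {\em Math. Methods Oper. Res.}, 59:235--247, 2004.

\bibitem{CERA18}
F.~Cherfaoui, V.~Emiya, L.~Ralaivola, and S.~Anthoine.
\newblock Frank-Wolfe algorithm for the exact sparse problem.
\newblock arXiv:1812.07201, 2018.

\bibitem{CERA19}
F.~Cherfaoui, V.~Emiya, L.~Ralaivola, and S.~Anthoine.
\newblock Recovery and convergence rate of the Frank-Wolfe algorithm for the m-EXACT-SPARSE problem.
\newblock arXiv:1905.10443, 2019.

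\bibitem{DET06}
D.~L. Donoho, M.~Elad, and V.~N. Temlyakov.
\newblock Stable recovery of sparse overcomplete representations in the presence of noise.
\newblock {\em IEEE Trans. Inform. Theory}, 52(1):6--18, 2006.

\bibitem{EF00}
M.~Epelman and R.~M. Freund.
\newblock Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system.
\newblock {\em Math. Program.}, 88(3):451--485, 2000.

\bibitem{FR13}
S.~Foucart and H.~Rauhut.
\newblock {\em A Mathematical Introduction to Compressive Sensing}, Chapter~5.
\newblock Birkh\"auser, 2013.

\bibitem{FW56}
M.~Frank and P.~Wolfe.
\newblock An algorithm for quadratic programming.
\newblock {\em Naval Res. Logist. Quart.}, 3(1-2):95--110, 1956.

\bibitem{GV06}
R.~Gribonval and P.~Vandergheynst.
\newblock On the exponential convergence of matching pursuits in quasi-incoherent dictionaries.
\newblock {\em IEEE Trans. Inform. Theory}, 52(1):255--261, 2006.

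\bibitem{J13}
M.~Jaggi.
\newblock Revisiting Frank-Wolfe: Projection-free sparse convex optimization.
\newblock In {\em Proc. ICML}, pages 427--435, 2013.

\bibitem{PRS15}
J.~Pe\~na, D.~Rodr\'iguez, and N.~Soheili.
\newblock On the von Neumann and Frank-Wolfe algorithms with away steps.
\newblock arXiv:1507.04073, 2015.

\bibitem{T04}
J.~A. Tropp.
\newblock Greed is good: Algorithmic results for sparse approximation.
\newblock {\em IEEE Trans. Inform. Theory}, 50(10):2231--2242, 2004.

\end{thebibliography}

\end{document}
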